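\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\gs}{g_{\rm s}}
\newcommand{\gw}{g_{\rm w}}

\title{Limits of Static Single-Qubit Control for Hamiltonian Learning\\ with Noisy Preparation and Measurement}
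\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Static single-qubit fields of polylogarithmic strength suffice to learn a finite-range Hamiltonian to precision $\eps$ in total evolution time $\widetilde O(1/\eps)$. We ask whether this advantage survives if every qubit is depolarized with a fixed probability $p>0$ at preparation and at measurement, while the evolution stays noiseless. For lattice Hamiltonians with at most nine-body terms and power-law tails of any exponent, we prove that static single-qubit control needs time $\eps^{-2+o(1)}$. This is the scaling attainable with no control at all. The bound allows fields of unlimited strength, classical adaptivity, noiseless ancillas, and entangled states and measurements. If the tails decay exponentially, time $\widetilde O(1/\eps)$ is still impossible, and time $\eps^{-1-c}$ is necessary in dimension at least two. Both bounds hold for two-body Hamiltonians when the fields and durations are chosen in advance. For nearest-neighbor Hamiltonians and non-adaptive protocols, time $O(1/\eps)$ requires fields polynomial in $1/\eps$, and time $\widetilde O(1/\eps)$ requires nearly polynomial fields. The obstruction is that qubits with unknown states shift the measured coefficient by an unknown amount.
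\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the control needed to learn a many-body Hamiltonian from its dynamics. Short uncontrolled evolutions determine a coefficient to precision $\eps$ in total time about $1/\eps^2$, the standard quantum limit~\cite{franca}. The best possible scaling is the Heisenberg limit $1/\eps$. It is attained by several protocols~\cite{huang,dutkiewicz,bakshi}, and in general it cannot be attained without control~\cite{dutkiewicz}.

These protocols use rapid pulses or trusted multi-qubit operations. Static single-qubit fields are a much simpler resource. Brahmachari, Zhu, Marvian, and Tong showed that they suffice for a fixed number of qubits~\cite{brahmachari}. Shin, Lee, Marvian, and Tong then used prethermalization~\cite{adhh} to treat finite-range Hamiltonians of any size, with fields of strength $\operatorname{polylog}(1/\eps)$~\cite{shin}.

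A practical protocol must also tolerate state preparation and measurement (SPAM) errors. The protocol of Ref.~\cite{shin} tolerates a constant error in its measured probabilities. However, each signal relies on the correct preparation of order $\log^d(1/\eps)$ qubits in dimension $d$. This guarantee therefore covers only error rates per qubit that vanish with $\eps$, whereas the error rate of a device is fixed. Pulsed protocols do not have this problem, because they decouple a constant number of qubits from all the others~\cite{huang}. This leads to the following question:
\begin{quote}
\textit{Can static single-qubit fields replace pulses in Heisenberg-limited learning when every qubit has a fixed SPAM error rate?}
\end{quote}

We show that they cannot once the interactions are allowed to have tails. For power-law tails and terms on at most nine qubits, static fields give no polynomial advantage over uncontrolled evolution, however strong they are and however they are adapted to earlier data. For the finite-range Hamiltonians of Ref.~\cite{shin}, we show that non-adaptive protocols need nearly polynomial fields. The cause is dephasing by spectator qubits whose states the learner does not know. It does not involve thermalization.

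\subsection{Problem setup}

Let $\Lambda=\{-\mathsf L,\dots,\mathsf L\}^d$ have $n$ sites, and let $H=\sum_a\lambda_aP_a$ be a sum of distinct non-identity Pauli operators. For a weight function $w$, let $\cH(q,w)$ be the class of Hamiltonians with $|\supp P_a|\le q$ and
\begin{equation}
 \norm{H}_w:=\max_{x\in\Lambda}\sum_{a:\,x\in\supp P_a}|\lambda_a|\,w(\operatorname{diam}\supp P_a)\le1 .
\end{equation}
We consider power-law tails, $w(r)=(1+r)^\alpha$, and exponential tails, $w(r)=e^{\alpha r}$. The constant $\alpha>0$ may be arbitrarily large.

A \emph{static experiment} consists of a duration $t$, a field $F=\sum_xh_x\cdot\sigma_x$, an input state, and a measurement with finitely many outcomes. The state and the measurement are arbitrary and may involve noiseless ancillas. Between them the system undergoes the channel
\begin{equation}\label{eq:channel}
 \rho\longmapsto\cN^{\otimes n}\bigl(e^{-i(H+F)t}\,\cN^{\otimes n}(\rho)\,e^{i(H+F)t}\bigr),
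 \qquad \cN(\rho)=(1-p)\rho+p\Tr(\rho)\,\frac I2 .
\end{equation}
The rate $p\in(0,1)$ is a known constant. The \emph{field strength} is $\max_x|h_x|$.

A \emph{static protocol} is a finite sequence of static experiments, each of which may depend on the earlier outcomes and on a random seed. Only classical information passes between experiments. The protocol has \emph{total evolution time} $T$ if its durations always sum to at most $T$. It is \emph{scheduled} if the fields and durations do not depend on outcomes, and \emph{non-adaptive} if the states and measurements do not depend on them either.

A protocol \emph{learns} a class to precision $\eps$ if, for every $H$ in the class, it estimates the coefficient of $Z_0$ to within $\eps$ with probability at least $2/3$. A lower bound for this single coefficient also applies to learning all coefficients.

\subsection{Main result}

We summarize the results here. The formal statements are Theorems~\ref{thm:power}, \ref{thm:exp}, and~\ref{thm:nn}.

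\begin{theorem}[Main result, informal]\label{thm:informal}
Fix $d$, $\alpha$, and $p>0$. Let $\eps\to0$, on a sufficiently large lattice.
\begin{enumerate}
\item[(i)] With power-law tails, every static protocol that learns $\cH(9,w)$ has $T\ge\eps^{-2+o(1)}$, whatever its field strength.
\item[(ii)] With exponential tails, every static protocol that learns $\cH(9,w)$ has $T\ge\eps^{-1-c}$ if $d\ge2$, and $T\ge\eps^{-1}e^{c\sqrt{\log(1/\eps)}}$ if $d=1$, whatever its field strength.
\item[(iii)] Every non-adaptive static protocol that learns nearest-neighbor Hamiltonians with field strength at most $\nu$, where $\nu\ge2$, has
\[
 T\ge\frac c\eps\exp\left(c\min\left\{\Bigl(\frac{\log(1/\eps)}{\log\nu}\Bigr)^d,\ \log^{d/(d+1)}(1/\eps)\right\}\right).
\]
\end{enumerate}
For scheduled protocols, (i) and (ii) already hold for $\cH(2,w)$.
\end{theorem}

The nine-body bounds hold even if the learner is told every other coefficient. In the hard instances for (i) and (ii), the tails have weighted norm tending to zero with $\eps$. These instances are thus arbitrarily close to finite-range Hamiltonians.

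\begin{remark}[Tightness, and separation from pulses]\label{rem:upper}
Known methods show that the exponent in (i) is optimal. Let $\lambda$ be the coefficient of $Z_0$. Prepare qubit $0$ in $\ket+$ and the others in random basis states, apply no field, and measure $Y_0$. The mean is $(1-p)^2f(t)$, where $f'(0)=2\lambda$ and $|f^{(\ell)}(0)|\le(2q)^\ell\ell!$. Polynomial interpolation at short times, as in Ref.~\cite{franca}, gives $T=\eps^{-2}\operatorname{polylog}(1/\eps)$.

With ideal fast Pauli pulses, Hamiltonian reshaping~\cite{huang} removes every term except $\lambda Z_0$. The Ramsey signal becomes $(1-p)^2e^{2i\lambda t}$, and robust phase estimation~\cite{kimmel} gives $T=O(1/\eps)$. Part (i) is therefore an essentially quadratic separation between pulsed and static single-qubit control.
\end{remark}

\subsection{Comparison with previous works}

Table~\ref{tab:compare} lists the closest lower bounds. Those of Refs.~\cite{dutkiewicz,gong} concern uncontrolled evolution. The bound of Ref.~\cite{brahmachari} allows static fields, but it reduces to the Heisenberg limit once the field strength is of order one. These three bounds need no noise. Ours do need it, and in return they apply to strong fields.

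\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Work & Hamiltonians & Static field & SPAM noise & Lower bound on $T$\\
\midrule
Refs.~\cite{dutkiewicz,gong} & various & none & none & $\eps^{-2}$\\
Ref.~\cite{brahmachari} & one qubit & $\le\nu$ & none & $(\nu\eps+\eps^2)^{-1}$\\
Theorem~\ref{thm:power} & power-law tails & unlimited & any $p>0$ & $\eps^{-2+o(1)}$\\
Theorem~\ref{thm:exp} & exponential tails, $d\ge2$ & unlimited & any $p>0$ & $\eps^{-1-c}$\\
Theorem~\ref{thm:nn} & nearest-neighbor & $\operatorname{polylog}(1/\eps)$ & any $p>0$ & $\eps^{-1}e^{c\log^{d/(d+1)}(1/\eps)}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on the total evolution time. Row two assumes $o(1/\eps)$ interruptions of the evolution. Rows three and four are for nine-body terms, or for two-body terms and scheduled protocols. Row five is for non-adaptive protocols.}
\label{tab:compare}
\end{table}

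Our results are consistent with the theorems of Refs.~\cite{brahmachari,shin}. The first treats a fixed number of qubits, and the second does not assume a fixed error rate per qubit. Part (iii) shows that no non-adaptive modification of the protocol in Ref.~\cite{shin} can keep its guarantees at such a rate.

Markovian noise acting throughout the evolution is known to forbid Heisenberg scaling in many cases~\cite{demkowicz,zhou}. Here the noise acts only twice per experiment, and an experiment may be arbitrarily long. We borrow from the classical simulation method~\cite{demkowicz} the idea of writing a noisy channel as a mixture over values of the parameter. The physical mechanisms are also familiar. They are dephasing of a central spin by a frozen bath~\cite{merkulov} and dephasing in localized systems~\cite{serbyn}. Our contribution is to show that the learner's choice of fields cannot remove them.

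\subsection{Outlook}

We do not know whether fully adaptive protocols can evade the obstruction for two-body Hamiltonians, or for Hamiltonians of strictly finite range. The number nine comes from a parameter count and is unlikely to be optimal. We also prove no upper bounds matching (ii) or (iii). Finally, our proofs use that the field is constant throughout an experiment. It would be useful to know the smallest number of pulses that restores robust Heisenberg scaling.

\section{Technical overview}

\subsection{Hidden spectators}

Consider first $H=Z_0(\lambda+\sum_jJ_jZ_j)$ with no field. With probability $p^2$, spectator $j$ is depolarized both before and after the evolution. It then adds an unknown amount $\pm J_j$ to $\lambda$. The outcome probabilities, as functions of $\lambda$, are convolved with the law of these shifts. A hidden spectator multiplies their Fourier component at frequency $\theta$ by $\cos(\theta J_j)$.

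An experiment of duration $t$ contains frequencies up to $2t$, and Heisenberg scaling relies on the highest of them. Many spectators with $J_j\approx1/\theta$ remove the frequencies near $\theta$. We will remove all frequencies above roughly $\sqrt t$. The Fisher information is then roughly $t$ rather than $t^2$.

\subsection{Spectators that no field can switch off}

A strong transverse field averages $Z_j$ to zero, and a field can also bring a spectator into resonance with other qubits. We therefore replace each spectator by a block of eight qubits with a generic Hamiltonian. The block has $256$ levels but only $24$ field parameters. A parameter count will show that, for any fields, many blocks retain two non-resonant levels that shift $\lambda$ by different amounts. We call such a pair a \emph{doublet}.

\subsection{Reaching the standard quantum limit}

Couplings near $t^{-1/2}$ cause two further problems. First, a doublet is only approximately frozen, and this error cannot simply be added over many experiments. We continue the evolution analytically in the terms that unfreeze the doublets, and truncate the resulting series at a high but constant order. Each retained term touches only a few blocks, so the others still remove the frequency band.

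Second, the learner can tune more strongly coupled blocks into resonance with the blocks we need. We arrange the couplings in a constant number of generations. Each generation has many more blocks than the stronger generations have relevant frequencies, so it cannot be spoiled by them.

\subsection{Nearest-neighbor interactions}

Without tails, a qubit at distance $r$ still shifts the frequency of qubit $0$ at order $2r-1$ in perturbation theory. Fields of strength $\nu$ reduce this shift by at most $\nu^{O(r)}$. For random couplings that are independent of the fields, the resulting phases are uncorrelated at long times. Each hidden qubit then reduces the signal by a constant factor.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\eps$, $n$, or the experiment. In particular, they do not depend on the fields. We write $\norm\cdot$ for the operator norm and $\norm\cdot_\diamond$ for the diamond norm.

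\subsection{Distinguishing two Hamiltonians}

Fix $H$ and an experiment. Let $\Phi(\lambda)$ be the channel \eqref{eq:channel} for the Hamiltonian $H+\lambda Z_0$, and let $p_y(\lambda)$ be the outcome probabilities. The Fisher information is $\cI(\lambda)=\sum_{y:\,p_y>0}p_y'(\lambda)^2/p_y(\lambda)$. It always satisfies~\cite{boixo}
\begin{equation}\label{eq:HL}
 \cI(\lambda)\le4t^2 .
\end{equation}
Let $\mathsf h^2(P,Q)=1-\sum_y\sqrt{P_yQ_y}$. The total variation distance is at most $\sqrt2\,\mathsf h$. A protocol that learns a class containing $H$ and $H+3\eps Z_0$ produces transcript distributions at total variation distance at least $1/3$. For these distributions, $\mathsf h^2\ge1/18$.

\begin{lemma}\label{lem:twopoint}
Suppose that the $i$th experiment of a protocol has Fisher information at most $\cI_i$ on $[0,3\eps]$, and that $\sum_i\cI_i\le\cI_{\rm tot}$ for every sequence of outcomes. Then the transcript distributions for $H$ and $H+3\eps Z_0$ satisfy $\mathsf h^2\le\frac98\eps^2\cI_{\rm tot}$.
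\end{lemma}

\begin{proof}
Integrating the derivative of the vector $(\sqrt{p_y})_y$ shows that the $i$th experiment has $\mathsf h^2\le\beta_i:=\frac98\eps^2\cI_i$. Let $\beta=\frac98\eps^2\cI_{\rm tot}$, which we may assume is at most one. By induction on the number of experiments, the transcripts have $1-\mathsf h^2\ge(1-\beta_1)(1-\beta+\beta_1)\ge1-\beta$.
\end{proof}

We include the random seed in the transcript. Both distances are then averages over the seed, so we may treat the seed as fixed.

\subsection{Fisher information and frequency bands}

A \emph{band filter} is a Schwartz function $\psi$ whose Fourier transform is supported in $\{\frac12\le|\eta|\le2\}$. We set $\psi_\theta(x)=\theta\psi(\theta x)$, and $*$ denotes convolution in $\lambda$. A number is \emph{dyadic} if it is an integer power of two. The next lemma is proved in Appendix~\ref{app:fisher}.

\begin{lemma}[Fisher information without high frequencies]\label{lem:fisher}
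There are two fixed band filters with the following property. Let $\theta_0$ be dyadic and let $\lambda_*\ge4/\theta_0$. Suppose that, for both filters and every dyadic $\theta\in(\theta_0,4t]$,
\begin{equation}\label{eq:bands}
 \norm{(\psi_\theta*\Phi)(\lambda)}_\diamond\le C_1(\theta_0/\theta)^4\qquad\text{for }|\lambda|\le\lambda_*/2 .
\end{equation}
Then $\cI(\lambda)\le C\theta_0^2$ for $|\lambda|\le\lambda_*/4$, for every input state and measurement. The constant $C$ depends only on $C_1$.
\end{lemma}

\section{Spectator blocks}\label{sec:blocks}

\subsection{Star Hamiltonians}

We call qubit $0$ the \emph{probe}. We attach to it $m$ disjoint blocks of $k$ qubits, where $k=8$ or $k=1$:
\begin{equation}\label{eq:star}
 H=\sum_{j=1}^m\bigl(A_j+J_j\,Z_0\otimes B_j\bigr).
\end{equation}
Here $J_j>0$, and $A_j,B_j$ are Hermitian operators of norm at most one on block $j$. All terms act on at most $k+1$ qubits. Identity components of $A_j$ are irrelevant, and those of $B_j$ add a fixed offset to the coefficient of $Z_0$. The remaining qubits are decoupled and can be absorbed into the ancilla.

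Place each block on $k$ consecutive sites within distance $Cm^{1/d}$ of the probe. Expanding in Pauli operators gives
\begin{equation}\label{eq:embed}
 \norm{H+\lambda Z_0}_w\le|\lambda|+Cw(k)+C\,w(Cm^{1/d})\sum_jJ_j .
\end{equation}
It suffices to bound the right-hand side by a constant. Dividing the Hamiltonian and the fields by that constant only rescales $\eps$ and $T$.

Given a field, let $F_0$ be its part on the probe and $F_j$ its part on block $j$. We set $K_j=A_j+F_j$.

\subsection{Doublets}

A \emph{frequency set} is a set $\Omega\subset\mathbb R$ with $0\in\Omega=-\Omega$.

\begin{definition}[Doublet]
An eigenvector of a Hermitian matrix $K$ with eigenvalue $E$ is \emph{$(\Omega,\delta)$-isolated} if $|E-E'-\omega|\ge\delta$ for all $\omega\in\Omega$ and all other eigenvalues $E'$, counted with multiplicity. An \emph{$(\Omega,\delta)$-doublet} of $(K,B)$ is a pair of such unit eigenvectors $u^\pm$ whose expectations $b^\pm=\braket{u^\pm|B|u^\pm}$ satisfy $|b^+-b^-|\ge\delta$.
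\end{definition}

\begin{lemma}[Doublets survive every field]\label{lem:doublet}
There are absolute constants $c_0\le1$ and $C_0$ such that the following holds for all integers $N\ge1$ and $M\ge C_0N\log(2N)$, with $\delta=c_0N^{-4}$.
\begin{enumerate}
\item[(i)] There are $2M$ pairs $(A_j,B_j)$ on eight qubits such that, for every frequency set with $|\Omega|\le N$ and all single-qubit fields $F_j$, at least $M$ of the pairs $(A_j+F_j,B_j)$ have an $(\Omega,\delta)$-doublet.
\item[(ii)] Let $A_j=a_j\cdot\sigma$ and $B_j=v_j\cdot\sigma$, for $1\le j\le2M$, with all $a_j,v_j$ independent and uniform in the unit ball of $\mathbb R^3$. For a fixed frequency set with $|\Omega|\le N$ and fixed fields, the same conclusion holds with probability at least $1-e^{-M/2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:doublet}. In (i) the fields are chosen after the blocks and have no bound on their size. This is what allows adaptive protocols of unlimited field strength.

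\section{Suppression of the signal}\label{sec:suppress}

Fix a star Hamiltonian and an experiment. Proofs of the statements in this section are given in Appendix~\ref{app:suppress}.

\subsection{Analytic continuation in the unfreezing terms}

Let $\cT$ be a set of blocks, to be thought of as strongly coupled, and let $r\ge1$ be an integer. Let $\Omega_r(\cT)$ consist of all differences of two eigenvalues of $F_0+\sum_{j\in Q}K_j$, for all $Q\subseteq\cT$ with $|Q|<r$. This is a frequency set, and
\begin{equation}\label{eq:count}
 |\Omega_r(\cT)|\le3\bigl(4^8(|\cT|+1)\bigr)^{r-1}.
\end{equation}

Let $\cW$ be a set of $M$ blocks outside $\cT$. Assume that they all have the same coupling $J$ and that each has an $(\Omega_r(\cT),\delta)$-doublet, where $\delta\le1$. For $j\in\cW$, let $\pi_j^\pm$ project onto the doublet states and let $\pi_j^0=I-\pi_j^+-\pi_j^-$. Define
\begin{equation}
 V_j=J\,Z_0\otimes\Bigl(B_j-\sum_{\tau\in\{+,-,0\}}\pi_j^\tau B_j\pi_j^\tau\Bigr),\qquad
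 G_\lambda(z)=H+\lambda Z_0+F+(z-1)\sum_{j\in\cW}V_j .
\end{equation}
The physical generator is $G_\lambda(1)$, while $G_\lambda(0)$ commutes with every $\pi_j^\pm$. For $\lambda_*>0$, put
\begin{equation}
 \gs=\lambda_*+\sum_{j\in\cT}J_j,\qquad \gw=\sum_{j\notin\cT}J_j .
\end{equation}

\begin{lemma}[Bounded continuation]\label{lem:continuation}
Suppose that $R\ge2$ and
\begin{equation}\label{eq:small}
 \gs\le\delta,\qquad R\gw\le\delta,\qquad R^2\,t\,MJ\bigl[(\gs/\delta)^r+\gw/\delta\bigr]\le1 .
\end{equation}
Then $\norm{e^{\pm iG_\lambda(z)t}}\le C$ for all real $|\lambda|\le\lambda_*$ and complex $|z|\le R$, where $C$ depends only on $r$.
\end{lemma}

The last condition in \eqref{eq:small} is of second order in the couplings. It can hold when $Jt$ is very large.

\subsection{Removing one frequency band}

\begin{proposition}[Band suppression]\label{prop:band}
In the setting above, assume \eqref{eq:small} and let $\theta=1/(2J)$. Let $\psi$ be a band filter, and let $s,L\ge1$ be integers with $M\ge2s$. Then, for $|\lambda|\le\lambda_*/2$,
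\begin{equation}\label{eq:band}
 \norm{(\psi_\theta*\Phi)(\lambda)}_\diamond\le CR^{-s}+C(1+MJt)^s\Bigl[Me^{-c\delta^2M}+(\theta\lambda_*)^{-L}\Bigr].
\end{equation}
Here $C$ depends only on $\psi,r,s,L$, and $c>0$ depends only on $p$.
\end{proposition}

\section{Lower bounds for decaying interactions}

\subsection{Power-law tails}

\begin{theorem}[Standard quantum limit for static control]\label{thm:power}
Fix $d\ge1$, $\alpha>0$, $p\in(0,1)$, and $\gamma\in(0,1)$, and let $w(r)=(1+r)^\alpha$. There are constants $\eps_0,C>0$ such that the following holds for $\eps<\eps_0$ and $n\ge\log^C(1/\eps)$. Every static protocol that learns $\cH(9,w)$ to precision $\eps$ has
\[
 T\ge\eps^{-2+\gamma}.
\]
The same bound holds for every scheduled protocol that learns $\cH(2,w)$.
\end{theorem}

\begin{proof}
Put $a=\gamma/13$, $T_*=\eps^{-2}$, $X=T_*^a$, and $r=s=\lceil4/a\rceil$. We may assume $T\le T_*$. Constants may depend on $a$, and $\eps$ is sufficiently small throughout.

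\medskip\noindent\textbf{Step 1: the instance.}
We use all dyadic couplings $J\in[1/(8T_*),1/X]$. Such a coupling belongs to \emph{generation} $i\ge1$ if $X^{-i-1}<J\le X^{-i}$. There are at most $1/a+1$ generations. Let $m_i$ be the number of blocks in generations before $i$, so that $m_1=0$, and define recursively
\[
 N_i=3\bigl(4^8(m_i+1)\bigr)^{r-1},\qquad\delta_i=c_0N_i^{-4},\qquad M_i=\lceil\delta_i^{-2}\log^2(1/\eps)\rceil .
\]
For each $J$ in generation $i$, attach with coupling $J$ the $2M_i$ blocks given by Lemma~\ref{lem:doublet}(i) for $N=N_i$.

The number of generations is bounded. Hence the total number of blocks $m$ and all the $1/\delta_i$ are at most $\log^C(1/\eps)$, which is smaller than any fixed power of $X$. Since $\sum_jJ_j\le m/X$, the last term of \eqref{eq:embed} tends to zero.

\medskip\noindent\textbf{Step 2: one experiment.}
We claim that every experiment with $t\le T_*$ satisfies
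\begin{equation}\label{eq:claim}
 \cI(\lambda)\le CX^6t\qquad\text{for }\lambda\in[0,3\eps].
\end{equation}
For $t\le1$ this follows from \eqref{eq:HL}. For $t>1$, choose a dyadic $\theta_0\in[X^3\sqrt t,2X^3\sqrt t)$, and set $\lambda_*=1/X$ and $R=X$.

Let $\theta\in(\theta_0,4t]$ be dyadic. Then $J=1/(2\theta)\le X^{-3}t^{-1/2}$ is one of our couplings, say in generation $i$. Let $\cT$ consist of all blocks in earlier generations. By \eqref{eq:count} and Lemma~\ref{lem:doublet}, there is a set $\cW$ of $M=M_i$ blocks with coupling $J$ that have $(\Omega_r(\cT),\delta)$-doublets, where $\delta=\delta_i$.

We have $\gs\le(m+1)/X$, so $\gs/\delta\le X^{-1/2}$ and $(\gs/\delta)^r\le T_*^{-2}$. Every coupling outside $\cT$ is at most $XJ$, so $\gw\le mXJ$ and $R\gw\le m/X\le\delta$. Finally,
\[
 R^2tMJ\bigl[(\gs/\delta)^r+\gw/\delta\bigr]\le\frac{X^2m}{T_*}+\frac{X^3m^2\,tJ^2}{\delta}
 \le\frac{X^2m}{T_*}+\frac{m^2}{\delta X^3}\le1 .
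\]
Thus \eqref{eq:small} holds.

In \eqref{eq:band} we have $R^{-s}\le T_*^{-4}$, $MJt\le T_*$, $\delta^2M\ge\log^2(1/\eps)$, and $\theta\lambda_*\ge X^2$. With $L=\lceil(s+4)/a\rceil$, the right-hand side is at most $CT_*^{-4}\le C(\theta_0/\theta)^4$. Since $3\eps\le\lambda_*/4$, Lemma~\ref{lem:fisher} gives \eqref{eq:claim}.

\medskip\noindent\textbf{Step 3: the protocol.}
Lemma~\ref{lem:twopoint} now gives $1/18\le C\eps^2X^6T$. Hence $T\ge c\,\eps^{-2+12a}\ge\eps^{-2+\gamma}$.

\medskip\noindent\textbf{Step 4: two-body Hamiltonians.}
Use the same numbers of blocks, drawn independently as in Lemma~\ref{lem:doublet}(ii). For a scheduled protocol the fields are independent of the blocks, and $\Omega_r(\cT)$ depends only on the fields and the earlier generations. Conditioning on those generations, the required set $\cW$ exists except with probability $e^{-M_i/2}$.

For a given experiment, a union bound over $\theta$ shows that \eqref{eq:claim} holds for all states and measurements, except with probability at most $1/T_*$. In the exceptional case we use \eqref{eq:HL}, which contributes at most $4t$ on average. The average of $\mathsf h^2$ over the instance is therefore at most $C\eps^2X^6T$. Every instance must have $\mathsf h^2\ge1/18$, and the bound follows.
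\end{proof}

\subsection{Exponential tails}

With exponential tails there is room for only $O(\log^d(1/\eps))$ blocks, so we use a single generation.

\begin{theorem}\label{thm:exp}
Fix $d\ge1$, $\alpha>0$, and $p\in(0,1)$, and let $w(r)=e^{\alpha r}$. There are constants $\eps_0,c,C>0$ such that the following holds for $\eps<\eps_0$ and $n\ge C\log^2(1/\eps)$. Every static protocol that learns $\cH(9,w)$ to precision $\eps$ has
\[
 T\ge\frac1\eps\exp\Bigl(c\min\bigl\{\log^{d/2}(1/\eps),\ \log(1/\eps)\bigr\}\Bigr).
\]
The same bound holds for every scheduled protocol that learns $\cH(2,w)$.
\end{theorem}

\begin{proof}
Let $Y$ be the exponential factor in the statement, with $c\le1/100$, and suppose that $T\le T_*:=Y/\eps$. Choose a dyadic $\theta_0\in[1/(Y^2\eps),2/(Y^2\eps))$. Let $M=\lceil C'\log Y\rceil$, where $C'$ is large and depends only on $p$. For each dyadic $\theta\in(\theta_0,4T_*]$, attach with coupling $J=1/(2\theta)$ the $2M$ blocks of Lemma~\ref{lem:doublet}(i) for $N=3$. Now $\delta$ is a constant.

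There are $m=O(\log^2Y)$ blocks, and $\sum_jJ_j\le mY^2\eps\le\eps^{0.9}$. Also $m^{1/d}\le Cc^{2/d}\log(1/\eps)$. For small $c$, the last term of \eqref{eq:embed} therefore tends to zero.

For an experiment with $t>\theta_0$, apply Proposition~\ref{prop:band} with $\cT=\varnothing$, $r=s=L=1$, $\lambda_*=\sqrt\eps$, and $R=Y^{12}$. We have $\gs,\gw\le\sqrt\eps\le Y^{-50}$ and $MJt\le MY^3$, so \eqref{eq:small} holds. Since $\theta\lambda_*\ge Y^{48}$, the right-hand side of \eqref{eq:band} is at most $CY^{-12}$ when $C'$ is large. As $\theta/\theta_0\le4Y^3$, Lemma~\ref{lem:fisher} gives $\cI\le C\theta_0^2\le C\theta_0t$ on $[0,3\eps]$. For $t\le\theta_0$, the bound $\cI\le4\theta_0t$ follows from \eqref{eq:HL}.

Lemma~\ref{lem:twopoint} yields $\mathsf h^2\le C\eps^2\theta_0T\le C/Y$, which contradicts $\mathsf h^2\ge1/18$.

For two-body Hamiltonians we argue as in Step 4 above. The exceptional probability for one experiment is $O(e^{-M/2}\log Y)\le Y^{-3}$. Its contribution to the average Fisher bound is at most $4tT_*Y^{-3}\le4\theta_0t$.
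\end{proof}

\section{Nearest-neighbor interactions}\label{sec:nn}

Let $\cH_{\rm nn}$ be the class of Hamiltonians with one-site and nearest-neighbor terms whose coefficients have absolute value at most one. This class is covered by the protocol of Ref.~\cite{shin}.

\begin{theorem}[Field strength for finite range]\label{thm:nn}
Fix $d\ge1$ and $p\in(0,1)$. There are constants $\eps_0,c>0$ such that the following holds for $\eps<\eps_0$, $n\ge\log(1/\eps)$, and $\nu\ge2$. Every non-adaptive static protocol of field strength at most $\nu$ that learns $\cH_{\rm nn}$ to precision $\eps$ has
\[
 T\ge\frac c\eps\exp\left(c\min\left\{\Bigl(\frac{\log(1/\eps)}{\log\nu}\Bigr)^d,\ \log^{d/(d+1)}(1/\eps)\right\}\right).
\]
In particular, $T=O(1/\eps)$ requires $\nu\ge\eps^{-\Omega(1)}$, and $T\le\eps^{-1}\operatorname{polylog}(1/\eps)$ requires
\[
 \log\nu=\Omega\left(\frac{\log(1/\eps)}{(\log\log(1/\eps))^{1/d}}\right).
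\]
\end{theorem}

\subsection{A random Hamiltonian on a tree}

Let $A$ be a large absolute constant, and choose $c_1>0$ small in terms of $A$ and $d$. Take a cube with a corner at $0$ and side length
\[
 \Bigl\lfloor c_1\min\bigl\{\log(1/\eps)/\log\nu,\ \log^{1/(d+1)}(1/\eps)\bigr\}\Bigr\rfloor .
\]
Let $m$ be its number of sites. If $m$ is bounded by a constant, Theorem~\ref{thm:nn} follows from \eqref{eq:HL} and Lemma~\ref{lem:twopoint}, so we assume that $m$ is large. A shortest-path spanning tree of the cube has diameter $\varrho$ at most $2d$ times the side length. Hence
\begin{equation}\label{eq:budget}
 \varrho\,(m+\log\nu)\le4dc_1\log(1/\eps).
\end{equation}

With $\kappa=e^{-Am}$, define
\begin{equation}
 H=\sum_jb_j\cdot\sigma_j+\kappa u\sum_{(i,j)\in\text{tree}}\sigma_i^{\mathsf T}\mathsf J_{ij}\,\sigma_j .
\end{equation}
Here $b_j$ is uniform in the ball of radius $1/2$, $u$ is uniform in $[0,1]$, and $\mathsf J_{ij}$ is uniform in the Frobenius unit ball of real $3\times3$ matrices. All are independent. Both $H$ and $H+3\eps Z_0$ lie in $\cH_{\rm nn}$, and \eqref{eq:budget} gives $\eps\le\kappa$.

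Fix an experiment and let $\omega_j=|b_j+h_j|$. The part of a sphere inside a ball has area at most that of the ball's boundary, so $\omega_j$ has density at most $6$. By a union bound, the $2^m$ numbers $\sum_jz_j\omega_j$ with $z\in\{\pm1\}^m$ are separated by at least $9^{-m}$, except with probability $6\cdot3^{-m}$.

We condition on vectors $b_j$ with this separation, and rotate each qubit so that its total field points along the third axis. The rotations preserve the noise and the law of the $\mathsf J_{ij}$. Let $E_z$ be the eigenvalue of $H+F$ that continues $\sum_jz_j\omega_j$.

\begin{lemma}[Uncorrelated phases]\label{lem:phases}
Let $\eps^{-1/2}\le t\le\eps^{-2}$. Let $(z,z')\ne(v,v')$ be pairs of sign vectors with $z_0=v_0=1$ and $z'_0=v'_0=-1$, and assume $z'\ne-z$. Then
\[
 \bigl|\bbE_{u,\mathsf J}\,e^{it(E_z-E_{z'}-E_v+E_{v'})}\bigr|\le4^{-m}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:phases}.

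\subsection{Final bound}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Let $Y=e^{p^2m/16}$ and suppose that $T\le Y/\eps$. Call an experiment \emph{long} if $t\ge1/(Y^2\eps)$. There are at most $Y^3$ long experiments, and by \eqref{eq:budget} they satisfy $\eps^{-1/2}\le t\le\eps^{-2}$. By \eqref{eq:HL} and Lemma~\ref{lem:twopoint}, the other experiments together have $\mathsf h^2\le C/Y$.

\medskip\noindent\textbf{Reduction to diagonal evolution.}
Fix a long experiment and condition as above. For $\lambda\in[0,3\eps]$, the couplings and the term $\lambda Z_0$ have total norm at most $12m\kappa$, far below the level separation. The generator is therefore diagonalized by a unitary within $C^m\kappa$ of the identity.

In the rotated basis, the original operator $Z_0$ has diagonal entries $\beta z_0$ for some $\beta\in[-1,1]$. By the Hellmann--Feynman formula, the eigenvalues are $E_z+\lambda\beta z_0+O(\eps C^m\kappa)$. Since $\eps t\le Y$, for large $A$ the propagator is within $e^{-m}$ of
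\[
 \sum_ze^{-i(E_z+\lambda\beta z_0)t}\,\Pi_z,\qquad\Pi_z=\ket z\!\bra z .
\]

\medskip\noindent\textbf{Effect of the hidden qubits.}
Condition also on which qubits are depolarized. Let $S$ be the set of sites of the cube, other than $0$, that are depolarized at both ends. Let $\rho$ be the state after the first noise layer, and let $\mathsf M_y$ be the measurement operators pulled back through the second.

Define $\Gamma^y_{zz'}=\Tr(\mathsf M_y\Pi_z\rho\,\Pi_{z'})$. These matrices are positive semidefinite and satisfy $\sum_y\Tr\Gamma^y=1$. They do not depend on $(u,\mathsf J)$, because the protocol is non-adaptive. Both $\rho$ and $\mathsf M_y$ are proportional to the identity on $S$, and hence so is $\Gamma^y$. Its Frobenius norm therefore obeys
\[
 \norm{\Gamma^y}_{\rm F}^2\le2^{-|S|}(\Tr\Gamma^y)^2 .
\]

Under the diagonal evolution, the probability of $y$ depends on $\lambda$ only through the term $2\operatorname{Re}(e^{-2i\lambda\beta t}\Delta_y)$, where
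\[
 \Delta_y=\sum_{z_0=1,\ z'_0=-1}e^{-i(E_z-E_{z'})t}\,\Gamma^y_{zz'} .
\]
If $S\ne\varnothing$, every nonzero term has $z'\ne-z$. There are at most $4^m$ terms, so Lemma~\ref{lem:phases} and the Cauchy--Schwarz inequality give $\bbE|\Delta_y|^2\le2\norm{\Gamma^y}_{\rm F}^2$. The mean total variation distance between $\lambda=0$ and $\lambda=3\eps$ is thus at most
\[
 2\sum_y\bbE|\Delta_y|\le3\cdot2^{-|S|/2}.
\]
For $S=\varnothing$ the final bound holds trivially.

\medskip\noindent\textbf{Conclusion.}
Each site other than $0$ lies in $S$ independently with probability $p^2$, so $\bbE\,2^{-|S|/2}\le e^{-p^2(m-1)/4}$. Including the errors above, each long experiment has mean total variation distance at most $CY^{-4}$.

For a fixed $H$ the experiments are independent. The mean distance between the two transcript distributions is therefore at most $C/Y+C/\sqrt Y<1/3$. The protocol must fail on some instance. Hence $T>e^{p^2m/16}/\eps$, and the choice of $m$ gives the theorem.
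\end{proof}

\begin{thebibliography}{99}
\bibitem{franca} D.~Stilck Fran\c{c}a, L.~A. Markovich, V.~V. Dobrovitski, A.~H. Werner, and J.~Borregaard, ``Efficient and robust estimation of many-qubit Hamiltonians,'' \emph{Nat. Commun.} 15, 311 (2024).
\bibitem{huang} H.-Y. Huang, Y.~Tong, D.~Fang, and Y.~Su, ``Learning many-body Hamiltonians with Heisenberg-limited scaling,'' \emph{Phys. Rev. Lett.} 130, 200403 (2023).
\bibitem{dutkiewicz} A.~Dutkiewicz, T.~E. O'Brien, and T.~Schuster, ``The advantage of quantum control in many-body Hamiltonian learning,'' \emph{Quantum} 8, 1537 (2024).
\bibitem{bakshi} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang, ``Structure learning of Hamiltonians from real-time evolution,'' \emph{Proc. FOCS} (2024), 1037--1050.
\bibitem{brahmachari} S.~Brahmachari, S.~Zhu, I.~Marvian, and Y.~Tong, ``Learning Hamiltonians in the Heisenberg limit with static single-qubit fields,'' arXiv:2601.10380 (2026).
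\bibitem{adhh} D.~Abanin, W.~De~Roeck, W.~W. Ho, and F.~Huveneers, ``A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems,'' \emph{Commun. Math. Phys.} 354, 809 (2017).
\bibitem{shin} M.~Shin, J.~Lee, I.~Marvian, and Y.~Tong, ``Emergent prethermal symmetries for scalable Hamiltonian learning,'' arXiv:2609.27181 (2026).
\bibitem{kimmel} S.~Kimmel, G.~H. Low, and T.~J. Yoder, ``Robust calibration of a universal single-qubit gate set via robust phase estimation,'' \emph{Phys. Rev. A} 92, 062315 (2015).
\bibitem{gong} W.~Gong, M.~Ma, S.~Chen, J.~Cotler, and H.-Y. Huang, ``Out-of-control Hamiltonian learning,'' arXiv:2610.06709 (2026).
\bibitem{demkowicz} R.~Demkowicz-Dobrza\'nski, J.~Ko{\l}ody\'nski, and M.~Gu\c{t}\u{a}, ``The elusive Heisenberg limit in quantum-enhanced metrology,'' \emph{Nat. Commun.} 3, 1063 (2012).
\bibitem{zhou} S.~Zhou, M.~Zhang, J.~Preskill, and L.~Jiang, ``Achieving the Heisenberg limit in quantum metrology using quantum error correction,'' \emph{Nat. Commun.} 9, 78 (2018).
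\bibitem{merkulov} I.~A. Merkulov, Al.~L. Efros, and M.~Rosen, ``Electron spin relaxation by nuclei in semiconductor quantum dots,'' \emph{Phys. Rev. B} 65, 205309 (2002).
\bibitem{serbyn} M.~Serbyn, Z.~Papi\'c, and D.~A. Abanin, ``Quantum quenches in the many-body localized phase,'' \emph{Phys. Rev. B} 90, 174302 (2014).
\bibitem{boixo} S.~Boixo, S.~T. Flammia, C.~M. Caves, and J.~M. Geremia, ``Generalized limits for single-parameter quantum estimation,'' \emph{Phys. Rev. Lett.} 98, 090401 (2007).
\bibitem{glaeser} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier} 13, 203 (1963).
\bibitem{yomdin} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer (2004).
\bibitem{bravyi} S.~Bravyi, D.~P. DiVincenzo, and D.~Loss, ``Schrieffer--Wolff transformation for quantum many-body systems,'' \emph{Ann. Phys.} 326, 2793 (2011).
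\bibitem{brudnyi} Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.} 7, 345 (1973).
\bibitem{ack} G.~I. Arkhipov, V.~N. Chubarikov, and A.~A. Karatsuba, \emph{Trigonometric Sums in Number Theory and Analysis}, de Gruyter (2004), Chapter~1.
\end{thebibliography}

\appendix

\section{Proof of the Fisher information bound (Section~\ref{sec:prelim})}\label{app:fisher}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Choose a real Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\zeta=\varphi_1-\varphi_{1/2}$. The two filters are $\zeta''$ and $\zeta'''$.

The function $\Phi$ is entire, with $\norm{\Phi(\lambda)}_\diamond\le e^{2t|\operatorname{Im}\lambda|}$. By the Paley--Wiener theorem its Fourier transform is supported in $[-2t,2t]$. Hence
\[
 \Phi=\varphi_{\theta_0}*\Phi+\sum_{\theta_0<\theta\le4t,\ \theta\text{ dyadic}}\zeta_\theta*\Phi .
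\]
Differentiate the kernels, and use \eqref{eq:bands} together with $\norm\Phi_\diamond=1$ on the real line. For $i=2,3$ and $|\lambda|\le\lambda_*/2$ this gives
\begin{equation}\label{eq:derivs}
 \sum_y|p_y^{(i)}(\lambda)|\le\norm{\Phi^{(i)}(\lambda)}_\diamond\le C\theta_0^i+C_1\sum_\theta\theta^i(\theta_0/\theta)^4\le C\theta_0^i .
\end{equation}

We next use a local form of Glaeser's inequality~\cite{glaeser}. Let $f\ge0$ on $U=[\lambda-1/\theta_0,\lambda+1/\theta_0]$, with $f(\lambda)>0$, and put $\mu=\sup_U|f''|$. Taylor's formula and positivity give $|f'(\lambda)|\le f(\lambda)/x+\mu x/2$ for $0<x\le1/\theta_0$. Taking $x=\min\{1/\theta_0,\sqrt{2f(\lambda)/\mu}\}$ yields
\[
 \frac{f'(\lambda)^2}{f(\lambda)}\le2\mu+4\theta_0^2f(\lambda)\le2|f''(\lambda)|+2\int_U|f'''|+4\theta_0^2f(\lambda).
\]
For $|\lambda|\le\lambda_*/4$ the interval $U$ lies in the range of \eqref{eq:derivs}. Apply the last inequality to $f=p_y$ and sum over $y$.
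\end{proof}

\section{Proof of the existence of doublets (Section~\ref{sec:blocks})}\label{app:doublet}

\begin{proof}[Proof of Lemma~\ref{lem:doublet}]
For (ii), the level splitting $2|a_j+h_j|$ has bounded density. Given $a_j$, so does the component of $v_j$ along $a_j+h_j$. A pair thus fails to have a doublet with probability at most $CN\delta\le1/10$. Hoeffding's inequality gives the claim.

For (i), let $D=256$. Draw $A$ and $B$ independently and uniformly from the Hermitian $D\times D$ matrices of norm at most one. Fix a frequency set with $|\Omega|\le N$ and a number $\delta'\le1/N$. We first prove that
\begin{equation}\label{eq:oneblock}
 \Pr\bigl[\text{for some field }F,\ (A+F,B)\text{ has no }(\Omega+\mathbb Z,\delta')\text{-doublet}\bigr]\le C(N^4\delta')^{32}.
\end{equation}
Working modulo $\mathbb Z$ will allow unbounded fields and frequencies.

\medskip\noindent\textbf{Step 1: finitely many models.}
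Let $\eta=c\delta'^2$ with $c$ small. Write $F=UfU^\dagger$, where $U$ is a product of elements of $SU(2)$ and $f$ is diagonal, with entries $f(z)=\sum_{i=1}^8x_iz_i$ for $z\in\{\pm1\}^8$. Partition the basis into \emph{clusters}, the connected components of the relation $|f(z)-f(z')|<1/\eta$. Let $\mathcal P$ delete all matrix entries between different clusters, and put $A_U=U^\dagger AU$.

Define $S_{zz'}=(A_U)_{zz'}/(f(z)-f(z'))$ between different clusters, and $S_{zz'}=0$ otherwise. Then $S$ is anti-Hermitian, $\norm S\le C\eta$, and $[S,f]=\mathcal P(A_U)-A_U$. Consequently
\[
 e^S(A_U+f)e^{-S}=\mathcal P(A_U)+f+O(\eta).
\]

Choose a representative $z_*$ in each cluster, and subtract the integer $\lfloor f(z_*)\rfloor$ from $f$ on that cluster. Call the result $\tilde f$. For a fixed partition, we count the possible pairs $(U,\tilde f)$ at resolution $\eta$.
\begin{itemize}
\item The unitary $U$ requires $C\eta^{-24}$ net points.
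\item The differences $f(z)-f(z_*)$ within clusters are linear in $x\in\mathbb R^8$ and bounded by $D/\eta$. They require $C\eta^{-16}$ net points.
\item The fractional parts of the numbers $f(z_*)$ are linear in the fractional parts of the $x_i$, up to bounded integers. They require $C\eta^{-8}$ net points.
\end{itemize}
The number of partitions is a constant. We obtain at most $C\eta^{-48}\le C\delta'^{-96}$ \emph{models} $(\mathcal P,U',f')$, which do not depend on $A$ or $B$.

For a model, put $K'=\mathcal P(A_{U'})+f'$ and $B'=U'^\dagger BU'$. For every $F$, the pair $(A+F,B)$ is unitarily equivalent to $(K'+\mathsf Z+O(\eta),\,B'+O(\eta))$ for some model, where $\mathsf Z$ is an integer multiple of the identity on each cluster.

Suppose that $(K',B')$ has an $(\Omega+\mathbb Z,2\delta')$-doublet. Adding $\mathsf Z$ preserves it. The remaining perturbation moves eigenvalues by $O(\eta)$ and the two doublet vectors by $O(\eta/\delta')$. For small $c$, the pair $(A+F,B)$ then has an $(\Omega+\mathbb Z,\delta')$-doublet.

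\medskip\noindent\textbf{Step 2: one model.}
Let $e_1,\dots,e_D$ be the eigenvalues of $K'$, ordered within each cluster. Each ranges over a fixed interval of length two.

Their joint density is bounded by an absolute constant. Indeed, for almost every $A$ their gradients are mutually orthogonal rank-one projections, which are orthonormal in the Hilbert--Schmidt inner product. By the coarea formula, the density is proportional to the $(D^2-D)$-dimensional measure of a level set inside the unit ball. A level set is obtained by fixing the characteristic polynomial on each cluster. It is thus a real algebraic set of bounded degree and of dimension at most $D^2-D$. By the Cauchy--Crofton formula, the measure of such a set in a fixed ball is bounded in terms of the degree and the dimensions alone~\cite{yomdin}.

Given $A$, the diagonal entries of $B'$ in an eigenbasis of $K'$ also have bounded joint density. They are orthonormal coordinates of a uniform point in a fixed convex body.

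Join two levels if their difference is within $2\delta'$ of $\Omega+\mathbb Z$. If exactly $\ell$ levels are not isolated, this graph contains a forest with at least $\lceil\ell/2\rceil$ edges. Each edge confines an independent difference to a set of measure at most $CN\delta'$. If there is no doublet, the expectations of $B'$ in the other $D-\ell$ levels also lie within $2\delta'$ of one another. The probability that the model has no doublet is therefore at most
\[
 C\max_{0\le\ell\le D}(N\delta')^{\lceil\ell/2\rceil}\,\delta'^{\max\{D-\ell-1,\,0\}}\le C(N\delta')^{128}.
\]
A union bound over the models proves \eqref{eq:oneblock}.

\medskip\noindent\textbf{Step 3: all frequency sets.}
Choose $\delta'$ of order $N^{-4}$, with $1/\delta'$ an integer, so that the bound in \eqref{eq:oneblock} is at most $1/10$. Draw $2M$ independent pairs. For a fixed $\Omega$, at least $M$ of them have a doublet for every field, except with probability $e^{-M/2}$.

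There are at most $(1+1/\delta')^N$ sets $\Omega+\mathbb Z$ with $\Omega\subset\delta'\mathbb Z$ and $|\Omega|\le N$. If $C_0$ is large, some choice of pairs therefore works for all of them. Any frequency set can be rounded symmetrically to $\delta'\mathbb Z$ with error at most $\delta'/2$. This proves (i), with $c_0$ chosen so that $\delta\le\delta'/2$.
\end{proof}

\section{Proof of signal suppression (Section~\ref{sec:suppress})}\label{app:suppress}

\begin{proof}[Proof of Lemma~\ref{lem:continuation}]
We use one Schrieffer--Wolff step~\cite{bravyi}. Let $V=\sum_{j\in\cW}V_j$, so that $\norm V\le2MJ$. Write $G_\lambda(0)=G^0+W+W'$, where
\[
 G^0=F_0+\sum_jK_j,\qquad W=\lambda Z_0+\sum_{j\in\cT}J_jZ_0\otimes B_j,\qquad\norm{W'}\le\gw .
\]

For $j\in\cW$ and $Q\subseteq\cT$, let $\mathcal X_{j,Q}$ be the span of the operators $O\otimes\ket u\!\bra{u'}$ of the following form. The operator $O$ acts on the probe and the blocks in $Q$. The vectors $u\ne u'$ belong to an eigenbasis of $K_j$, and at least one of them is a doublet state.

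We have $V_j\in\mathcal X_{j,\varnothing}$. Commutation with one term of $W$ adds at most one block to $Q$. The map $[G^0,\cdot\,]$ preserves $\mathcal X_{j,Q}$ and is self-adjoint in the Hilbert--Schmidt inner product. If $|Q|<r$, the doublet condition says that its eigenvalues there have modulus at least $\delta$. The operators involved act on a bounded number of qubits, so its inverse increases the operator norm by a factor of at most $C/\delta$, whatever the fields.

We can therefore solve, term by term,
\[
 [G^0,S_0]=V,\qquad[G^0,S_i]=-[W,S_{i-1}]\quad(1\le i<r),\qquad\norm{S_i}\le C\,\frac{MJ}\delta\Bigl(\frac{\gs}\delta\Bigr)^i .
\]
Let $S=\sum_{i<r}S_i$. Then $[G_\lambda(0),S]=V+E$, where
\[
 E=[W,S_{r-1}]+[W',S],\qquad\norm E\le CMJ\bigl[(\gs/\delta)^r+\gw/\delta\bigr].
\]
Since $MJ\le\gw$, we also have $R\norm S\le C$ and $\norm S\norm V\le CMJ\gw/\delta$. For $|z|\le R$,
\[
 e^{zS}G_\lambda(z)e^{-zS}-G_\lambda(0)=z\,e^{zS}Ve^{-zS}-z\int_0^1e^{xzS}(V+E)e^{-xzS}\,dx .
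\]
The right-hand side has norm at most $C(R\norm E+R^2\norm S\norm V)$, which is at most $C/t$ by \eqref{eq:small}. Thus $G_\lambda(z)$ is similar, through a bounded operator with bounded inverse, to the Hermitian operator $G_\lambda(0)$ plus a perturbation of norm at most $C/t$. The Dyson series then bounds its exponentials by a constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Let $\Phi(\lambda,z)$ be the map \eqref{eq:channel} with $H+F$ replaced by $G_\lambda(z)$. It is entire in $z$, and $\Phi(\lambda,1)=\Phi(\lambda)$. The Dyson expansion in the maps $-i[V_j,\cdot\,]$ gives
\begin{equation}\label{eq:dyson}
 \Phi(\lambda)=\sum_{\ell<s}\ \sum_{\mathbf j\in\cW^\ell}\Psi_{\mathbf j}(\lambda)+\mathcal R(\lambda),
 \qquad\norm{\Psi_{\mathbf j}(\lambda)}_\diamond\le\frac{(4Jt)^\ell}{\ell!},
\end{equation}
for every real $\lambda$. The terms of order $\ell$ sum to the coefficient of $z^\ell$ in $\Phi(\lambda,z)$.

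\medskip\noindent\textbf{The remainder.}
For $|\lambda|\le\lambda_*$, Lemma~\ref{lem:continuation} and Cauchy's estimate give $\norm{\mathcal R(\lambda)}_\diamond\le CR^{-s}$. For every real $\lambda$, \eqref{eq:dyson} gives $\norm{\mathcal R(\lambda)}_\diamond\le C(1+MJt)^s$. Since $\psi$ is a Schwartz function, for $|\lambda|\le\lambda_*/2$ we obtain
\[
 \norm{(\psi_\theta*\mathcal R)(\lambda)}_\diamond\le CR^{-s}+C(1+MJt)^s(\theta\lambda_*)^{-L}.
\]

\medskip\noindent\textbf{A retained term is a convolution.}
Fix $\mathbf j\in\cW^\ell$. At least $M/2$ blocks of $\cW$ do not occur in $\mathbf j$. For such a block $j$, the projections $\pi_j^\pm$ commute with all propagators and insertions in $\Psi_{\mathbf j}$.

View the noise as a random choice of qubits to be replaced by maximally mixed ones. With probability $p^{2k}$, all of block $j$ is replaced at both ends. View its first replacement as the preparation of a uniformly random vector from an eigenbasis of $K_j$. Call the block \emph{silent} if it is replaced at both ends and this vector is a doublet state.

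Each block of $\cW$ that is absent from $\mathbf j$ is silent independently with probability $p_*=2^{1-k}p^{2k}$, and its two doublet states are then equally likely. A silent block stays in its state $u_j^\pm$ and is discarded at the end. Its only effect on the other qubits is to replace $\lambda$ by $\lambda+Jb_j^\pm$. If $\cS$ is the set of silent blocks, it follows that
\[
 \Psi_{\mathbf j}(\lambda)=\bbE_\cS\int\Psi^\cS_{\mathbf j}(\lambda-\xi)\,\mu_\cS(d\xi).
\]
Here $\mu_\cS$ is the law of $-\sum_{j\in\cS}Jb_j^{\pm}$ with independent uniform signs. The map $\Psi^\cS_{\mathbf j}$ is an average of Dyson terms for the system without the silent blocks, composed with channels. It obeys the norm bound in \eqref{eq:dyson}.

\medskip\noindent\textbf{The convolution removes the band.}
The Fourier transform of $\mu_\cS$ at $\eta$ has modulus $\prod_{j\in\cS}|\cos(\eta J(b_j^+-b_j^-)/2)|$. For $\theta/2\le|\eta|\le2\theta$, each argument has modulus between $\delta/8$ and $1$. The product is then at most $\beta:=e^{-\delta^2|\cS|/128}$.

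Rescale $\lambda$ so that $\theta=1$, which preserves $L^1$ norms. Fourier inversion gives $|\psi*\mu_\cS|\le C\beta$ everywhere. The measure is now supported in $[-M/2,M/2]$, so $|(\psi*\mu_\cS)(x)|\le C/x^2$ for $|x|\ge M$. Splitting the integral at $|x|=M/\sqrt\beta$ gives
\[
 \norm{\psi_\theta*\mu_\cS}_{L^1}\le CM\sqrt\beta .
\]
Finally,
\[
 \bbE_\cS\sqrt\beta\le\bigl(1-p_*(1-e^{-\delta^2/256})\bigr)^{M/2}\le e^{-c\delta^2M}.
\]
Hence $\norm{(\psi_\theta*\Psi_{\mathbf j})(\lambda)}_\diamond\le C(4Jt)^\ell Me^{-c\delta^2M}$. Summing over the $M^\ell$ tuples and over $\ell<s$, and adding the remainder, proves \eqref{eq:band}.
\end{proof}

\section{Proof of phase decorrelation (Section~\ref{sec:nn})}\label{app:phases}

We use two classical inequalities. The first is the Remez inequality of Brudnyi and Ganzburg~\cite{brudnyi}. If $Q$ is a real polynomial of degree at most $\ell$ on a convex body $\mathcal K\subset\mathbb R^N$, and $\mathcal E\subseteq\mathcal K$ is measurable, then
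\begin{equation}\label{eq:remez}
 \sup_{\mathcal K}|Q|\le\Bigl(\frac{4N|\mathcal K|}{|\mathcal E|}\Bigr)^\ell\sup_{\mathcal E}|Q| .
\end{equation}
The second is Vinogradov's estimate~\cite{ack}. For real numbers $a_1,\dots,a_D$,
\begin{equation}\label{eq:vino}
 \Bigl|\int_0^1e^{2\pi i(a_1u+\dots+a_Du^D)}\,du\Bigr|\le32\,\bigl(\max_\ell|a_\ell|\bigr)^{-1/D}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Regard $\Theta=E_z-E_{z'}-E_v+E_{v'}$ as a function of the vector $g$ of all coupling coefficients, whose physical value is $g=\kappa u\mathsf J$. Let $\rho_0=9^{-m}/(40m)$. For complex $g$ with entries of modulus at most $\rho_0$, the interaction has norm less than $9^{-m}/4$. The eigenvalues therefore stay in disjoint discs and are analytic, and $|\Theta(g)-\Theta(0)|\le1$. For $\ell\ge1$, the homogeneous part $\Theta_\ell$ of degree $\ell$ thus satisfies $|\Theta_\ell(\mathsf J)|\le\rho_0^{-\ell}$.

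\medskip\noindent\textbf{Step 1: a nonzero pair correlation.}
Put $c_{ij}=z_iz_j-z'_iz'_j-v_iv_j+v'_iv'_j$. Suppose that all $c_{ij}$ vanish, that is,
\[
 zz^{\mathsf T}+v'v'^{\mathsf T}=z'z'^{\mathsf T}+vv^{\mathsf T}.
\]
Then $z$ lies in the span of $z'$ and $v$. The only sign vectors in this span are $\pm z'$ and $\pm v$. The hypotheses exclude $z=\pm z'$ and $z=-v$, so $z=v$. It follows that $v'=\pm z'$, and hence $v'=z'$, a contradiction.

Choose $i\ne j$ with $c_{ij}\ne0$ at minimal distance $k\le\varrho$ in the tree. Let $i=i_0,\dots,i_k=j$ be the path between them.

\medskip\noindent\textbf{Step 2: an explicit Taylor coefficient.}
In the rotated frame, put the coupling $x_l(XX+YY)/2$ on the $l$th edge of the path for $l<k$, and put $x_kZZ$ on the last edge. Set all other couplings to zero.

Then $Z_j$ is conserved, and the Jordan--Wigner transformation maps the sites $i_0,\dots,i_{k-1}$ to free fermions. The one-particle matrix has diagonal entries $2\omega_{i_l}$ and off-diagonal entries $x_1,\dots,x_{k-1}$. Its last diagonal entry is shifted by $2x_kz_j$. Let $\mu_l$ be its eigenvalue near $2\omega_{i_l}$, and let $\phi_l$ be the last component of the corresponding unit eigenvector at $x_k=0$.

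Up to terms independent of $x$, we have $E_z=\frac12\sum_{l<k}z_{i_l}\mu_l$. First-order perturbation theory in $x_k$ and the minimality of $k$ give
\[
 \frac{\partial\Theta}{\partial x_k}\Big|_{x_k=0}=\sum_{l<k}c_{i_lj}\,\phi_l^2=c_{ij}\,\phi_0^2
 =c_{ij}\prod_{l=1}^{k-1}\frac{x_l^2}{(2\omega_{i_0}-2\omega_{i_l})^2}+\text{higher orders}.
\]
Set $\ell=2k-1$. Each difference in the denominator has modulus at most $3\nu$. The coefficient of $x_1^2\cdots x_{k-1}^2x_k$ in $\Theta_\ell$ therefore has modulus at least $(3\nu)^{-2\varrho}$.

No variable occurs more than twice in this monomial. By the polarization identity, its coefficient is at most $2^\ell\sup_{x\in[-1,1]^k}|\Theta_\ell|$. This cube lies in the support of $\mathsf J$, which is a convex body of dimension less than $9m$. By \eqref{eq:remez}, except with probability $8^{-m}$,
\[
 \kappa^\ell|\Theta_\ell(\mathsf J)|\ge\Bigl(\frac{\kappa\,8^{-m}}{Cm\nu}\Bigr)^{2\varrho}\ge\eps^{1/4}.
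\]
The last step uses \eqref{eq:budget}, with $c_1$ small in terms of $A$ and $d$.

\medskip\noindent\textbf{Step 3: averaging over $u$.}
Let $D=\lceil6\log(1/\eps)/(Am)\rceil$. By \eqref{eq:budget}, $\ell\le D\le7\log(1/\eps)/(Am)$. For large $A$ we have $\kappa/\rho_0\le e^{-Am/2}$. Truncating $t\Theta(\kappa u\mathsf J)$ at degree $D$ in $u$ therefore changes it by at most $2t(\kappa/\rho_0)^D\le2\eps$.

Outside the exceptional event, the coefficient of $u^\ell$ in this polynomial has modulus at least $t\eps^{1/4}\ge\eps^{-1/4}$. By \eqref{eq:vino}, the average of the truncated phase factor over $u$ has modulus at most $C\eps^{1/(4D)}\le Ce^{-Am/28}$. Altogether,
\[
 \bigl|\bbE\,e^{it\Theta}\bigr|\le8^{-m}+2\eps+Ce^{-Am/28}\le4^{-m}
\]
when $A$ is large, since $\eps\le e^{-Am}$.
\end{proof}

\end{document}
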